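# Limits of Entropic Perturbation for Linear Programs with Random Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how large the entropic parameter $\mu$ may be when the costs of a linear program carry independent Gaussian noise of standard deviation $\sigma$. The feasible domain is assumed to lie in $[0,1]^n$, with at most $k$ positive components at each vertex. For every fixed $\delta>0$, we construct shortest path problems of size polynomial in $k$ on which, for $\mu\le\sigma/k$, every feasible solution rule that is $1/\mu$-Lipschitz in the costs has expected error $\Omega(k^{2-\delta}\mu^2/\sigma)$. The entropic solution is such a rule. We prove that its expected error is always $O(k^2\mu^2(\ln n)^{5/2}/\sigma)$, so both exponents 2 are optimal. On a second family, its error obeys the lower bound with probability 0.99 throughout an exponentially long range of $\mu$. In terms of $n$ instead of $k$, the best exponent lies between $31/20$ and $2$.

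## 1 Introduction

Following Fang [9], Fang and Tsao [10] solved standard form linear programs by adding $\mu\sum_j x_j\ln x_j$ to the objective and passing to an unconstrained dual. For variables scaled to $[0,1]$, they proved that a parameter of order $\varepsilon/n$ gives an $\varepsilon$-optimal solution. Their Observation 6 suggests that much larger values should work, and their experiments used $\mu=0.001$ on random costs at every problem size.

Cominetti and San Martín [7] later showed that the error for a fixed program eventually decays exponentially in $1/\mu$. Weed [18] made this explicit in terms of the gap between the best and second-best vertices, gave matching examples with deterministic costs, and pointed to random costs as a difficult question. For 0/1 polytopes with noisy costs, the gap can be bounded from below (Beier and Vöcking [4], Friedlander [11]). Friedlander et al. [12] estimated, for Gaussian costs, the probability that a regularizer leaves the optimum unchanged. An error of order $\mu^2$ is known in semidiscrete optimal transport [1]. We know of no earlier result that determines the error under random costs uniformly over feasible domains.

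In this paper, we show how far noise in the costs allows the rule of [10] to be relaxed. Consider domains in the unit cube whose vertices have at most $k$ positive components, and Gaussian noise of size $\sigma$. The largest parameter that guarantees expected error $\varepsilon$ is

$$\mu\approx\max\{\varepsilon,\sqrt{\sigma\varepsilon}\}/k .$$

This holds up to powers of $\ln n$ and a factor $O(k^\delta)$, provided that $n$ is at least a power of $k$ depending on $\delta$.

The main point is the lower bound. A sum of $k$ independent costs fluctuates by $\sigma\sqrt k$. This makes near ties between distant vertices rare and suggests that $\sqrt{\sigma\varepsilon}/k^{3/4}$ might suffice. We construct polynomial-size networks in which optimization removes almost all of this fluctuation. For $\mu\le\sigma/k$, the resulting bound applies to every solution rule that is as stable as the entropic one. Obstructions to stable shortest path algorithms are known for worst-case weights [13] and sparse random graphs [14]. Here the graph is fixed and only the costs are random.

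Section 2 gives the model and the upper bound. Sections 3 and 4 prove the lower bound for stable rules, and Section 5 gives a version in terms of $n$. Section 6 treats typical costs, Section 7 derives the parameter rule, and Section 8 concludes.

## 2 Entropic Perturbation with Random Costs

Write $\eta(t)=t\ln t$, with $\eta(0)=0$, and $h(x)=\sum_j\eta(x_j)$. We consider the following pair of programs.

**Program P:** Minimize $c^Tx$ subject to $x\in F=\{x\in R^n: Ax=b,\ x\ge0\}$.

**Program $P_\mu$:** Minimize $c^Tx+\mu h(x)$ subject to $x\in F$.

As in [10], the $m\times n$ matrix $A$ has full row-rank and $F$ contains a positive point. We also assume $n\ge3$ and, as in Observation 5 of [10], $F\subseteq[0,1]^n$. Such a domain is called *scaled*. It is *$k$-sparse* if every vertex has at most $k$ positive components. One may always take $k=m$.

The solution of Program $P_\mu$ is denoted by $x^\mu(c)$. The error of a point $x\in F$ is

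$$\operatorname{err}(c,x)=c^Tx-\min_{y\in F}c^Ty .$$

The costs have distribution $N(\bar c,\sigma^2I)$ with an arbitrary mean $\bar c$, as in smoothed analysis [16]. The data $A,b$ are not random. The Euclidean norm is $|\cdot|$, and $\kappa$ denotes positive absolute constants that may differ between statements.

A map $x(\cdot):R^n\to F$ is called a *$\mu$-stable rule* if

$$|x(c)-x(c')|\le|c-c'|/\mu\qquad\text{for all }c,c' .$$

The rule may depend on $F$, $\bar c$ and $\sigma$.

*Observation 1:* The function $h(x)-|x|^2/2$ is convex on the unit cube. Adding the optimality inequalities for $x=x^\mu(c)$ and $x'=x^\mu(c')$ gives $(c-c')^T(x'-x)\ge\mu|x-x'|^2$. Hence $x^\mu$ is $\mu$-stable. The same argument applies to the perturbations $\mu|x|^2/2$ and $-\mu\sum_j\ln x_j$. The projection onto $F$ of the extrapolated point $2x^\mu-x^{2\mu}$ is $(2\mu/5)$-stable.

We now derive the upper bound that our examples will match. Let $F$ be $k$-sparse, let $v$ be an optimal vertex of Program P, and put $x=x^\mu(c)$. As in [10], optimality of $x$ gives

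$$\operatorname{err}(c,x)\le\mu\,(h(v)-h(x)). \tag{1}$$

The inequality $\ln z\le z-1$ at $z=1/(ent)$ yields $-\eta(t)\le t\ln n+1/(en)$. Since $h(v)\le0$ and $\sum_jx_j\le k$, we obtain the deterministic bound

$$\operatorname{err}(c,x)\le2k\mu\ln n. \tag{2}$$

To use the randomness, we separate the coordinates. On the interval $I_j=\{y_j:y\in F\}$, define

$$\gamma_j(t)=\min\{\operatorname{err}(c,y):y\in F,\ y_j=t\}.$$

This function is convex, piecewise linear and nonnegative, and it vanishes at $v_j$. A vertex $y$ differs from $v$ in at most $2k$ coordinates, so

$$\sum_j\gamma_j(y_j)\le2k\operatorname{err}(c,y). \tag{3}$$

The left side is convex in $y$ and the right side is affine. Thus (3) holds throughout $F$. With $\nu=4k\mu$, inequalities (1) and (3) give

$$2k\operatorname{err}(c,x)\le\sum_jJ_j,\qquad J_j=\nu\,(\eta(v_j)-\eta(x_j))-\gamma_j(x_j). \tag{4}$$

As in isolation arguments [4], fix all costs except $c_j$. Write $E_j$ and $\Pr_j$ for integration over $c_j$. Apart from finitely many $t$, we have $\gamma_j'(t)=c_j-a(t)$, where $a(t)$ does not depend on $c_j$. Moreover, $c_j\ge a(t)$ for $t>v_j$, and $c_j\le a(t)$ for $t<v_j$. Now

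$$J_j=\int_{v_j}^{x_j}\big(a(t)-\nu\eta'(t)-c_j\big)\,dt .$$

Let $K_t$ be the closed interval with endpoints $a(t)$ and $a(t)-\nu\eta'(t)$. For either order of the limits, a value of $t$ contributes positively only if $c_j\in K_t$. Therefore

$$J_j\le\int_{I_j}|a(t)-\nu\eta'(t)-c_j|\;\mathbf 1[c_j\in K_t]\,dt .$$

If $p_j$ is the density of $c_j$, it follows that

$$E_jJ_j\le\frac{\nu^2}{2}\int_{I_j}\eta'(t)^2\,\max_{K_t}p_j\;dt. \tag{5}$$

Put $L=\sqrt{2\ln n}$, and suppose first that $\nu\ln n\le\sigma/L$. For $1/n\le t\le1$ we have $|\eta'(t)|\le\ln n$, so $K_t$ has length at most $\sigma/L$. The standard normal density $\varphi$ and distribution function $\Phi$ satisfy

$$\varphi(z)\le e^3L\,\Phi(z_0)+1/n\qquad\text{if }|z-z_0|\le1/L. \tag{6}$$

Indeed, $\varphi(z)\le1/n$ if $|z|\ge L$. Otherwise,

$$\Phi(z_0)\ge\int_{z-2/L}^{z-1/L}\varphi\ \ge\ L^{-1}e^{-2-2/L^2}\varphi(z)\ \ge\ \frac{\varphi(z)}{e^3L}.$$

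Take $z_0=(a(t)-\bar c_j)/\sigma$. Since $c_j<a(t)$ implies $v_j\ge t$, we have $\Phi(z_0)\le\Pr_j[v_j\ge t]$. For $t<1/n$, use $p_j\le1/\sigma$ and $\int_0^{1/n}\eta'^2=(1+\ln^2n)/n$. Then (5) and (6) give

$$E_jJ_j\le\frac{\nu^2}{2\sigma}\left[\frac{1+\ln^2n}{n}+\Big(e^3L\,E_jv_j+\frac1n\Big)\ln^2n\right].$$

Since $\sum_jv_j\le k$, taking expectations and summing yields

$$\sum_jEJ_j\le\frac{\nu^2}{2\sigma}(3+e^3Lk)\ln^2n\le\frac{23\,\nu^2Lk\ln^2n}{2\sigma}.$$

By (4), the expected error is at most $92Lk^2\mu^2(\ln n)^2/\sigma$. If instead $\nu L\ln n/\sigma>1$, multiplying the right side of (2) by this number gives the same bound. We have proved the following result.

**Theorem 1:** For every scaled $k$-sparse domain, every $\bar c$, and all $\mu,\sigma>0$,

$$E\operatorname{err}(c,x^\mu(c))\le\min\left\{2k\mu\ln n,\ \ 131\,(\ln n)^{5/2}\,\frac{k^2\mu^2}{\sigma}\right\}.$$

## 3 Stable Rules on a Network

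A *network of length $\ell$* is an acyclic directed graph $G$ in which every arc lies on a path from the source to the sink, and all such paths have $\ell$ arcs. We identify a path with its incidence vector. Give the arcs independent standard normal weights $g_a$. Let $X$ be the largest weight of a path, and let $\pi$ be the almost surely unique path attaining it.

Add one arc from the source to the sink, called the *bypass* and indexed by 0. Let $F(G)$ be the set of unit flows in the enlarged graph. Its vertices are the bypass and the paths of $G$. After deleting one redundant conservation equation, it is a scaled $\ell$-sparse domain.

The next result converts concentration of $X$ into error.

**Theorem 2:** Let $\ell\ge6$, and let $F'\subseteq F(G)$ be a polytope containing the bypass. Suppose that $u\le3\ell$ and $t=\mu\ell/(32\sigma)\le1/2$. Set $\bar c_0=0$, and $\bar c_a=\sigma(u+1)/\ell$ on $G$. Then every $\mu$-stable rule for minimization over $F'$ satisfies

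$$E\operatorname{err}(c,x(c))\ge\frac{\sigma t}{30e^{10}}\,\Pr\big[\,|X-u|\le t,\ \pi\in F'\,\big].$$

*Proof:* Dividing $c$ and $\mu$ by $\sigma$, we may assume $\sigma=1$. Write $c_a=\bar c_a-g_a$ and $c_0=-g_0$, where $g_0$ is another independent standard normal variable. Define the event

$$\mathcal A=\{|X-u|\le t,\ \pi\in F',\ 0\le g_0\le1\}.$$

On $\mathcal A$, keep $g_0$ fixed and form two new weight vectors on $G$:

$$g^\pm=g+\frac{y^\pm}{\ell}\,\pi,\qquad y^\pm=1+g_0\pm2t\in[0,3].$$

Let $c^\pm$ be the corresponding costs, and put $x^\pm=x(c^\pm)$.

No path gains more weight than $\pi$, so $\pi$ remains the unique heaviest path. For fixed $g_0$, each map $g\mapsto g^\pm$ therefore translates the cone on which a given path is heaviest into itself. Hence each map is injective and preserves Lebesgue measure. Also,

$$\frac{|g^\pm|^2-|g|^2}{2}=\frac{y^\pm X}{\ell}+\frac{(y^\pm)^2}{2\ell}\le9+\frac6\ell\le10 .$$

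A change of variables gives

$$E\big[\mathbf 1_{\mathcal A}\operatorname{err}(c^\pm,x^\pm)\big]\le e^{10}\,E\operatorname{err}(c,x(c)). \tag{7}$$

We show that the rule cannot be accurate at both $c^-$ and $c^+$. Under $c^\pm$, the cheapest path of $G$ costs $c_0+u-X\mp2t$. Thus the bypass is optimal under $c^-$, with a margin of at least $t$. If $\lambda=1-x_0^-$, then

$$\operatorname{err}(c^-,x^-)\ge t\lambda. \tag{8}$$

Every arc of $G$ carries at most $\lambda$ in $x^-$. Since $c^+=c^--(4t/\ell)\pi$ and $|\pi|=\sqrt\ell$, stability gives $\pi^Tx^+\le\ell\lambda+4t/\mu$. Using $(c^-)^Tx^+\ge c_0$, we obtain

$$(c^+)^Tx^+\ge c_0-4t\lambda-\frac{16t^2}{\mu\ell}=c_0-4t\lambda-\frac t2 .$$

The path $\pi$ is feasible and costs at most $c_0-t$ under $c^+$. Together with (8), this shows that on $\mathcal A$,

$$4\operatorname{err}(c^-,x^-)+\operatorname{err}(c^+,x^+)\ge t/2 .$$

Take expectations, apply (7), and use $\Pr[0\le g_0\le1]\ge1/3$. □

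*Observation 2:* If $G$ is a single path, then $X$ has variance $\ell$, and Theorem 2 gives only the order $\ell^{3/2}\mu^2/\sigma$. To approach Theorem 1, we need a network of moderate size in which $X$ hardly fluctuates. This phenomenon is known as superconcentration [6].

## 4 A Network with Small Fluctuations

We use the hierarchical lattices on which Derrida and Griffiths [8] studied directed polymers, with a large number of branches. Fix an integer $s\ge100$. Let $G_0$ be a single arc. Form $G_{i+1}$ from $2^s$ parallel branches, each consisting of $s$ copies of $G_i$ in series. Then $G_d$ has length $\ell$ and $N$ arcs, where

$$\ell=s^d,\qquad N=(s2^s)^d .$$

Let $X_i$ be the largest path weight in $G_i$. Thus $X_{i+1}$ is the maximum of $2^s$ independent copies of $S$, where $S$ is a sum of $s$ independent copies of $X_i$.

We use two standard consequences of Prékopa's theorem [15]. A convolution of log-concave densities is log-concave. The distribution function and tail function of a log-concave density are also log-concave.

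If $S$ has density $f_S$ and tail function $T$, then $X_{i+1}$ has density

$$f_{i+1}=2^sf_S\,(1-T)^{2^s-1}. \tag{9}$$

By induction, every $X_i$ has a bounded, positive, continuous and log-concave density $f_i$.

Suppose that $f_i(u)\ge\rho$ at some point $u$. The logarithms of the tail and distribution functions of $X_i$ lie below their tangents at $u$. Both tangents have slope at least $\rho$ in absolute value. Adding the two resulting bounds gives

$$\Pr[\,|X_i-u|>y\,]\le e^{-\rho y}\qquad(y\ge0). \tag{10}$$

In particular, $E\exp(\rho|X_i-u|/2)\le2$. With $y_0=4s(\ln2)/\rho$, Markov's inequality yields

$$\Pr[\,|S-su|>y_0\,]\le2^se^{-\rho y_0/2}=2^{-s}.$$

Define $u'$ by $T(u')=2^{-s}$. Then $su-y_0<u'\le su+y_0$ and $T(su-y_0)\ge1-2^{-s}$. The function $H=-\ln T$ is convex, so

$$H'(u')\ge\frac{H(u')-H(su-y_0)}{2y_0}\ge\frac{\ln(2^s-1)}{2y_0}\ge\frac{s-1}{8s}\,\rho .$$

Since $2^sf_S(u')=H'(u')$, formula (9) gives

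$$f_{i+1}(u')=H'(u')\,(1-2^{-s})^{2^s-1}\ge\frac{H'(u')}{e}\ge\frac{\rho}{25}.$$

Each level therefore multiplies the length by $s$, but loses at most a factor 25 in the density, however large $s$ is. Starting from $f_0(0)\ge1/3$, we obtain a point $u$ with $f_d(u)\ge\rho=25^{-d}/3$.

It remains to locate $u$. The network $G_d$ has $2^{s+\cdots+s^d}\le4^\ell$ paths, each with weight distributed as $N(0,\ell)$. Hence $0\le EX_d\le\sqrt{2\ell\ln4^\ell}\le2\ell$. For $d\ge1$, inequality (10) gives $|u-EX_d|\le1/\rho\le\ell$. We summarize these facts.

**Theorem 3:** Let $s\ge100$, $d\ge1$ and $\rho=25^{-d}/3$. There is a number $u$ with $|u|\le3\ell$ such that the largest path weight in $G_d$ satisfies $\Pr[|X-u|>y]\le e^{-\rho y}$ for all $y\ge0$.

For $t\le1/2$, it follows that $\Pr[|X-u|\le t]\ge\rho t/2$. Inserting this into Theorem 2 with $F'=F(G_d)$ gives our main lower bound.

**Theorem 4:** Let $s\ge100$, $d\ge1$ and $k=s^d$. For every $\sigma>0$, there is a mean $\bar c$ for the scaled $k$-sparse domain $F(G_d)$ such that, for all $0<\mu\le\sigma/k$, every $\mu$-stable rule satisfies

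$$E\operatorname{err}(c,x(c))\ge\kappa\,25^{-d}\,\frac{k^2\mu^2}{\sigma}.$$

The number of variables is at most $k^{s+1}$. If $s\ge25^{1/\delta}$, the lower bound is at least $\kappa k^{2-\delta}\mu^2/\sigma$.

*Observation 3:* By Observation 1, changing the perturbation to another equally strongly convex function, or applying the extrapolation described there, cannot improve either exponent in Theorem 1. This remains true when the rule is designed for the known distribution of the costs.

## 5 A Bound in Terms of the Number of Variables

In Theorem 4, $k$ is much smaller than $n$. Since the rule of [10] is stated in terms of $n$, we show that the exponent $3/2$ fails for this parameter too. The idea is to rotate a network polytope so that its paths become dense vectors.

We use one result from random matrix theory [2, 17]. For independent standard Brownian motions $B_1,\dots,B_w$, let

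$$Y=\max_{0=t_0\le t_1\le\cdots\le t_w=p}\ \sum_{j=1}^w\big(B_j(t_j)-B_j(t_{j-1})\big).$$

The law of $w^{1/6}(Y/\sqrt p-2\sqrt w)$ does not depend on $p$, and it converges as $w\to\infty$.

**Theorem 5:** For infinitely many $n$, there is a scaled domain with $n$ variables having the following property. Whenever $0<\mu\le\sigma/n$, there is a mean $\bar c$ for which every $\mu$-stable rule satisfies

$$E\operatorname{err}(c,x(c))\ge\kappa\,\frac{n^{31/20}}{\ln^2n}\,\frac{\mu^2}{\sigma}.$$

*Proof:* Let $p$ be a large integer and $w=\lfloor p^{3/7}\rfloor$. Let $G$ be the grid on $\{0,\dots,p\}\times\{1,\dots,w\}$, with arcs directed rightward and upward. It has length $\ell=p+w-1$ and $N=\Theta(p^{10/7})$ arcs.

Following Bodineau and Martin [5], realize the horizontal weights in row $j$ as increments of $B_j$. Let $Z$ be the maximum of the absolute vertical weights and the oscillations of the $B_j$ on the intervals $[i,i+1]\subseteq[0,p]$. Rounding the times $t_j$ down shows that $|X-Y|\le3wZ$. By a union bound, $Z=O(\sqrt{\ln p})$ with probability tending to one. Since $\sqrt p\,w^{-1/6}=\Theta(p^{3/7})$, there is $\Gamma=\Theta(p^{3/7}\sqrt{\ln p})$ such that

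$$\Pr[\,|X-2\sqrt{pw}|\le\Gamma\,]\ge3/4. \tag{11}$$

Choose a power of two $n'\in[N+1,2N+2]$. Let $U$ consist of $N+1$ orthonormal columns of an $n'\times n'$ Hadamard matrix with entries $\pm1/\sqrt{n'}$, each multiplied by an independent random sign. Put

$$\beta^2=\frac{n'}{8\ell\ln(8n')},\qquad F'=\{x\in F(G):\|\beta Ux\|_\infty\le1/2\}.$$

The bypass satisfies the new inequalities strictly. By Hoeffding's inequality, any fixed path lies outside $F'$ with probability at most $2n'e^{-\ln(8n')}=1/4$. We may therefore fix the signs so that $\Pr[\pi\notin F']\le1/4$.

For $0<t\le1/2$, cover the interval in (11) by at most $2\Gamma/t$ intervals of length $2t$. One of their centers $u$ satisfies

$$\Pr[\,|X-u|\le t,\ \pi\in F'\,]\ge t/(4\Gamma), \tag{12}$$

and $u\le3\ell$ for large $p$.

Now write $F'$ in standard form, with the variables

$$\hat x=\big(x,\ \tfrac12\mathbf 1+\beta Ux,\ \tfrac12\mathbf 1-\beta Ux\big)\ge0 .$$

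This domain has $n=N+1+2n'=\Theta(p^{10/7})$ variables. It is scaled, since positive flows near the bypass give positive points. The linear part $M$ of the map $x\mapsto\hat x$ satisfies $M^TM=\omega^2I$, where $\omega^2=1+2\beta^2=\Theta(p^{3/7}/\ln p)$.

Take $t=\omega\mu\ell/(32\sigma)$. For $\mu\le\sigma/n$ and large $p$, this is at most $1/2$. Choose $u$ by (12) and $\bar c$ as in Theorem 2. Give the costs of $\hat x$ the mean $M\bar c/\omega$.

These costs decompose as $Mc/\omega+c^\perp$, where $c\sim N(\bar c,\sigma^2I)$, and $c^\perp$ is independent of $c$ and orthogonal to the range of $M$. For fixed $c^\perp$, a $\mu$-stable rule for $\hat x$ induces an $\omega\mu$-stable rule on $F'$. The error of the former is $\omega$ times that of the latter. By Theorem 2 and (12), its expected error is at least

$$\kappa\,\frac{\omega^3\ell^2}{\Gamma}\,\frac{\mu^2}{\sigma}=\Theta\!\left(\frac{p^{31/14}}{\ln^2p}\right)\frac{\mu^2}{\sigma}.$$

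Since $n=\Theta(p^{20/14})$, the result follows. □

## 6 The Error for Typical Costs

The preceding bounds come from near ties, which are rare when $\mu$ is small. One might hope that for most costs the exponential convergence of [7, 18] begins early. We show that it need not.

We attach to $F(G_d)$ a fine polygonal approximation of a parabola. It is the sawtooth construction of Yarotsky [19], used in optimization by Beach et al. [3]. Let $\lambda=1-x_0$ be the flow through $G_d$, and put $r=\ell+8$. Impose

$$q_0=\lambda,\qquad0\le q_i\le\min\{2q_{i-1},\,2-2q_{i-1}\}\quad(1\le i\le r),\qquad z=\sum_{i=1}^r4^{-i}q_i. \tag{13}$$

Let $\psi(t)=t(1-t)$. The function $q+\psi(q)$ increases on $[0,1]$. Hence $\psi(q_{i-1})\ge(q_i+\psi(q_i))/4$, with equality when $q_i$ is at its upper bound. Telescoping gives

$$z\le\psi(\lambda),\qquad\text{and}\qquad z\ge\psi(\lambda)-4^{-r}\ \text{ if every }q_i\text{ is at its upper bound}. \tag{14}$$

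For the standard form, put $\theta=16^{-r}$. The variables are the flows, $z$, and the $3r$ *auxiliary variables*

$$\theta q_i,\qquad\theta(2q_{i-1}-q_i),\qquad\theta(2-2q_{i-1}-q_i),$$

all of which lie in $[0,2\theta]$. Call the resulting domain $\tilde F_d$.

Each new equation contains a variable of its own, and $\lambda=q_1=\cdots=q_r=1/2$ is attained at a positive point. Thus $\tilde F_d$ is scaled. The new constraints involve the flow only through $\lambda$, so a vertex uses at most one path of $G_d$. It therefore has at most $\ell+3r+2\le5\ell$ positive components. There are at most $5N$ variables.

**Theorem 6:** Let $s\ge100$, $d\ge1$ and $R\ge3000\cdot25^d\sigma$. There is a mean $\bar c$ for $\tilde F_d$, with $\|\bar c\|_\infty\le R$, such that with probability at least $0.99$,

$$\operatorname{err}(c,x^\mu(c))\ge\frac{\ell^2\mu^2}{3200R}\qquad\text{for all }\mu\text{ with }\ 2^{-\ell}R\le\ell\mu\le R .$$

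*Proof:* Take $u$ and $\rho$ from Theorem 3, so that $R\ge1000\sigma/\rho$. Assign mean cost $\sigma u/\ell$ to each arc of $G_d$, $-0.8R$ to the bypass, $-R$ to $z$, and zero to the auxiliary variables. Write $c=\bar c-\sigma g$.

By (10) and Markov's inequality, the following event has probability at least $1-3e^{-10}-0.003>0.99$:

$$|X-u|,\ |g_0|,\ |g_z|\le10/\rho,\qquad\sum_{j\text{ auxiliary}}|g_j|\le1000r .$$

It does not depend on $\mu$, and we work on it from now on. The auxiliary variables then contribute at most $2000\,\theta r\sigma\le4^{-r}R$ to the objective in absolute value.

The cheapest path costs $\sigma(u-X)$. Define

$$V=\sigma(u-X)-c_0,\qquad R'=-c_z,\qquad\lambda_0=\tfrac12(1-V/R').$$

Then $V\in[0.78R,0.82R]$, $R'\in[0.99R,1.01R]$ and $\lambda_0\in[0.08,0.12]$. Let $\Delta(x)=\sum_{a\in G_d}c_ax_a-\lambda\sigma(u-X)$ be the excess cost of the flow through $G_d$. Up to a constant and the auxiliary contribution, $c^Tx$ equals

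$$Q(x)=\Delta(x)+R'(\lambda-\lambda_0)^2+R'(\psi(\lambda)-z).$$

All three terms are nonnegative, and $\min Q\le4^{-r}R'$ by (14). Therefore

$$\operatorname{err}(c,x)\ge Q(x)-4\cdot4^{-r}R. \tag{15}$$

Put $\xi=\ell\mu/(40R)$. The assumed range of $\mu$ gives $\xi\le1/40$ and $4^{-r}\le\xi^2/16$. Let $x=x^\mu(c)$, and suppose that $Q(x)\le R'\xi^2$. Then $|\lambda-\lambda_0|\le\xi$, so $\lambda'=\lambda+\xi$ satisfies $\lambda'\le\min\{2\lambda,1/4\}$.

Construct a feasible point $x'$ by multiplying the flow in $G_d$ by $\lambda'/\lambda$, adjusting the bypass, and placing every $q_i$ at its upper bound. Then $Q(x')\le6R'\xi^2+4^{-r}R'$, and hence

$$c^Tx'-c^Tx\le7R\xi^2. \tag{16}$$

We compare $h(x')$ with $h(x)$ term by term.

(i) Write the flow in $G_d$ as $\lambda f$, where $f$ is a unit flow. Its contribution is $\ell\eta(\lambda)+\lambda\sum_a\eta(f_a)$. The sum is nonpositive, and $\eta'\le-1/3$ on $(0,1/4]$. This contribution falls by at least $\ell\xi/3$.

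(ii) The bypass contribution falls, because $\eta$ increases on $[3/4,1]$.

(iii) By (14), $1/4\ge z'\ge\psi(\lambda)+\xi/2-4^{-r}\ge z$. Thus $\eta(z')\le\eta(z)$.

(iv) Since $-\sqrt t\le\eta(t)\le0$ on $[0,1]$, the auxiliary contribution rises by at most $3r\sqrt{2\theta}\le\ell\xi/12$.

It follows that $\mu(h(x)-h(x'))\ge\mu\ell\xi/4=10R\xi^2$. Together with (16), this contradicts the optimality of $x$.

Hence $Q(x)>R'\xi^2$. By (15), the error is at least $R\xi^2/2=\ell^2\mu^2/(3200R)$. □

*Observation 4:* With the smallest permitted $R$, the bound has the same order as in Theorem 4. For 99% of the cost vectors, it persists while $\mu$ is halved $\ell$ times.

## 7 The Largest Admissible Parameter

Let $\mathcal E(k,n,\mu,\sigma)$ be the supremum of $E\operatorname{err}(c,x^\mu(c))$ over all means and all scaled $k$-sparse domains with at most $n$ variables.

Given $\delta>0$, fix an integer $s\ge\max\{100,25^{1/\delta}\}$. For $k\ge5s$, choose the largest $d$ with $5s^d\le k$. Then $\ell=s^d>k/(5s)$ and $25^d\le k^\delta$. Both $F(G_d)$ and $\tilde F_d$ are $k$-sparse and have at most $k^{s+1}$ variables.

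If $\ell\mu\le\sigma$, apply Theorem 4 to $F(G_d)$. Otherwise, apply Theorem 6 with $R=\max\{\ell\mu,\,3000\cdot25^d\sigma\}$. Its range condition holds because $3000\cdot25^d\le1000\ell\le2^\ell$. In both cases, the expected error is at least $\kappa\min\{\ell\mu,\,25^{-d}\ell^2\mu^2/\sigma\}$. With Theorem 1, this proves the following result.

**Theorem 7:** For every $\delta>0$, there are constants $C_\delta,\kappa_\delta>0$ such that, for $k\ge C_\delta$, $n\ge k^{C_\delta}$ and all $\mu,\sigma>0$,

$$\kappa_\delta\min\left\{k\mu,\frac{k^{2-\delta}\mu^2}{\sigma}\right\}\le\mathcal E(k,n,\mu,\sigma)\le\min\left\{2k\mu\ln n,\ 131(\ln n)^{5/2}\frac{k^2\mu^2}{\sigma}\right\}.$$

*Observation 5:* On every scaled $k$-sparse domain, the expected error is at most $\varepsilon$ if

$$\mu\le\frac1k\max\left\{\frac{\varepsilon}{2\ln n},\ \frac{\sqrt{\sigma\varepsilon}}{12(\ln n)^{5/4}}\right\}.$$

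Conversely, in the range of Theorem 7, any choice of $\mu$ based only on $k,n,\sigma,\varepsilon$ that guarantees this accuracy must satisfy

$$\mu\le\frac1k\max\left\{\frac{\varepsilon}{\kappa_\delta},\ k^{\delta/2}\sqrt{\frac{\sigma\varepsilon}{\kappa_\delta}}\right\}.$$

## 8 Concluding Remarks

For scaled domains with Gaussian costs and $\varepsilon\le\sigma$, the dependence of the parameter on the expected error improves from $\varepsilon$ to $\sqrt{\sigma\varepsilon}$. No better power is possible, and the divisor $k$ cannot be replaced by a smaller power of $k$ times a power of $\ln n$. For $\mu\le\sigma/k$, the obstruction applies to all $\mu$-stable rules. These results concern the accuracy of such rules and do not bound the running time of any algorithm.

Two gaps remain. The degree of the polynomial size in Theorem 4 grows as $\delta$ decreases, and we do not know whether this is necessary. In terms of $n$ alone, Theorems 1 and 5 place the exponent between $31/20$ and $2$, and we have not determined its value.
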